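# A Short Proof of the Taxonomy of Non-dictatorial Unidimensional Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference domain is unidimensional if it is path-connected, contains two completely reversed preferences and satisfies leaf symmetry. Chatterji and Zeng (2023) proved that a non-dictatorial unidimensional domain is semi-single-peaked if it admits an invariant, tops-only and strategy-proof two-voter rule, and is otherwise semi-hybrid with the unique seconds property. They also proved the converses, and showed that the invariant rules in the first case are projection rules, while all two-voter, tops-only and strategy-proof rules in the second are hybrid rules. We give a short, self-contained proof of this theorem in full. On a path-connected domain, each two-voter strategy-proof rule organizes the alternatives into a rooted forest whose roots are the alternatives that one voter can enforce. If the rule is tops-only, the forest determines it, and two reversed preferences make the roots an interval. The classification then comes from comparing two intervals.

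*Keywords:* strategy-proofness; invariance; semi-single-peaked domains; semi-hybrid domains. *JEL Classification:* D71.

## 1 Introduction

With three or more alternatives and unrestricted preferences, only dictatorships are unanimous and strategy-proof (Gibbard, 1973; Satterthwaite, 1975). Single-peaked preferences allow many other rules (Moulin, 1980). Chatterji and Zeng (2023), henceforth CZ, show that within the class of unidimensional domains, every escape from dictatorship takes one of two forms. Their proof runs through twenty lemmas and draws on several earlier results. This paper proves the same theorem with five lemmas and no outside results.

### 1.1 Preference domains

Both forms place the alternatives on a tree. A *semi-single-peaked* preference declines along the path from its peak to a fixed threshold, and ranks every other alternative below the nearest point of that path. A *semi-hybrid* preference replaces the threshold by a segment, within which rankings are largely unrestricted. We treat the first notion as the case of the second in which the segment is a single point.

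### 1.2 An outline of the results

We prove Theorem 1 of CZ, restated in Section 4. The argument has three parts.

1. **A forest.** Fix a two-voter strategy-proof rule on a path-connected domain. Call $y$ a parent of an adjacent alternative $x$ if voter 2, with peak $y$, prevails over voter 1, with peak $x$. For a suitable naming of the voters, this relation is a rooted forest. Under leaf symmetry, a deepest vertex of the forest of a non-dictatorial rule exhibits the unique seconds property.
2. **An interval.** If the rule is tops-only, it moves voter 1's peak up the forest until it reaches a root or the chain of ancestors of voter 2's peak. If the domain contains two reversed preferences, the roots form an interval in the order those preferences define. The rule is invariant exactly when the interval is a point.
3. **A comparison.** The restriction that a rule places on the domain consists of one condition for each endpoint of its interval. Endpoints from different rules can therefore be combined. On a semi-hybrid domain, this shows that every such interval contains the free zone.

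CZ treat the unique seconds property, invariant rules and non-invariant rules by three separate constructions, and compare representations of a domain in two further case analyses. Here one forest serves all three purposes, and one comparison suffices.

Sections 2 and 3 give the definitions, Section 4 states the results, and Section 5 discusses earlier work. The proofs are in the Appendix.

## 2 Preliminaries

The set $A$ of alternatives has $m\ge 3$ elements. A preference $P$ is a strict linear order on $A$, and its best element is its *peak*. A *domain* $\mathbb D$ is a set of preferences, and $\mathbb D^x$ consists of those with peak $x$. We write $(x\,y\cdots)$ for a preference that ranks $x$ first and $y$ second.

Distinct alternatives $x,y$ are **weakly adjacent**, written $x\approx y$, if $\mathbb D$ contains preferences $(x\,y\cdots)$ and $(y\,x\cdots)$. They are **adjacent**, written $x\sim y$, if these can be chosen to agree from the third rank on. We then call the two preferences *twins*. Let $G$ be the graph on $A$ whose edges are the adjacent pairs, and let $S(x)$ be the set of alternatives ranked second by some preference in $\mathbb D^x$.

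The domain is **unidimensional** if it has the following three properties.

- **Path-connectedness.** $G$ is connected. In particular, every $\mathbb D^x$ is nonempty.
- **Diversity.** $\mathbb D$ contains two completely reversed preferences $\underline P$ and $\overline P$.
- **Leaf symmetry.** For each leaf $x$ of $G$ with $|S(x)|>1$, there is $z$ with $z\approx x$ and $z\not\sim x$.

Under diversity we fix the pair $\underline P,\overline P$, write $x<y$ for $x\mathrel{\underline P}y$, and put $[a,b]=\{x:a\le x\le b\}$. The peaks of $\underline P$ and $\overline P$ are denoted $a_1$ and $a_m$. The domain has the **unique seconds property** if $|S(x)|=1$ for some $x$.

### 2.1 Social Choice Functions

A **rule** is a map $f:\mathbb D^n\to A$, $n\ge2$, that selects $x$ whenever all voters have peak $x$. It is **strategy-proof** if no voter can ever obtain an outcome she prefers by misreporting. It is **tops-only** if it depends only on the peaks, in which case we write $f(x,y)$ when $n=2$. A two-voter rule is **invariant** if $f(\underline P,\overline P)=f(\overline P,\underline P)$.

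A rule **behaves like a dictatorship on** $B\subseteq A$ if it selects the peak of one fixed voter whenever all peaks lie in $B$. It is a **dictatorship** if this holds for $B=A$. A domain is **non-dictatorial** if, for some $n\ge 2$, it admits a strategy-proof rule that is not a dictatorship.

### 2.2 Graphs

In a tree $T$ on $A$, let $\langle x,y\rangle$ be the path from $x$ to $y$. For a subtree $W$, let $\operatorname{Proj}(x,W)$ be the vertex of $W$ nearest to $x$. It lies on $\langle x,z\rangle$ for every $z\in W$.

Distinct vertices $a,b$ are **dual-thresholds** if every vertex outside $\langle a,b\rangle$ projects onto that path at $a$ or at $b$. We write $A^{a\rightharpoonup b}=\{z:a\in\langle z,b\rangle\}$.

## 3 Preference Domains and Tops-only Rules

Definitions 1–4 are those used by CZ. The first is due to Chatterji, Sanver and Sen (2013).

### 3.1 Semi-single-peaked and semi-hybrid domains

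**Definition 1.** A preference $P$ with peak $x$ is **semi-single-peaked** on $T$ w.r.t. $c$ if it declines along $\langle x,c\rangle$ and ranks each $z\notin\langle x,c\rangle$ below $\operatorname{Proj}(z,\langle x,c\rangle)$. A path-connected domain is a **semi-single-peaked domain** if all its preferences have this property for a common $T$ and $c$.

The intersection $\langle x,c\rangle\cap\langle x,z\rangle$ is the path from $x$ to $\operatorname{Proj}(z,\langle x,c\rangle)$. The condition on $P$ is therefore equivalent to

$$v\mathrel{P}z\quad\text{whenever } v\in\langle x,c\rangle\cap\langle x,z\rangle\text{ and }v\ne z.\tag{1}$$

**Definition 2.** Let $a,b$ be dual-thresholds in $T$. A preference with peak $x$ is **$(a,b)$-semi-hybrid** on $T$ if the following hold.

- If $x\in A^{a\rightharpoonup b}\setminus\{a\}$, it is semi-single-peaked on $T$ w.r.t. $a$. Otherwise it ranks $a$ first within $A^{a\rightharpoonup b}$.
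- If $x\in A^{b\rightharpoonup a}\setminus\{b\}$, it is semi-single-peaked on $T$ w.r.t. $b$. Otherwise it ranks $b$ first within $A^{b\rightharpoonup a}$.

**Definition 3.** A path-connected domain is a **semi-hybrid domain** with **free zone** $M$ if:

- (H1) for some tree $T$ and dual-thresholds $a,b$ with $\langle a,b\rangle=M$, all its preferences are $(a,b)$-semi-hybrid on $T$;
- (H2) no proper subset of $M$ satisfies (H1), for any tree and dual-thresholds;
- (H3) if $G$ is a tree, then for each leaf $c$ of the subgraph of $G$ induced on $M$, some preference in the domain is not semi-single-peaked on $G$ w.r.t. $c$.

### 3.2 Projection rule and hybrid rule

**Definition 4.** The two-voter **projection rule** on $T$ w.r.t. $c$ is $f(x,y)=\operatorname{Proj}(c,\langle x,y\rangle)$. A two-voter **hybrid rule** is given, up to interchanging the voters, by a tree, dual-thresholds $a,b$ with $|\langle a,b\rangle|\ge3$, and

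$$f(x,y)=\begin{cases}x&\text{if }x\in\langle a,b\rangle,\\ \operatorname{Proj}(a,\langle x,y\rangle)&\text{if }x\in A^{a\rightharpoonup b}\setminus\{a\},\\ \operatorname{Proj}(b,\langle x,y\rangle)&\text{if }x\in A^{b\rightharpoonup a}\setminus\{b\}.\end{cases}$$

### 3.3 Frames

The following terms let us handle both kinds of domain, and both kinds of rule, at once.

A **frame** is a triple $(T,a,b)$ in which $T$ is a tree on $A$ and the vertices $a,b$ are either equal or dual-thresholds. Its **zone** is $M=\langle a,b\rangle$. The frame **fits** $\mathbb D$ if all preferences in $\mathbb D$ are semi-single-peaked on $T$ w.r.t. $a$ (when $a=b$), or $(a,b)$-semi-hybrid on $T$ (when $a\neq b$). A **core** of $\mathbb D$ is the zone of a fitting frame.

Thus a path-connected domain is semi-single-peaked if and only if it has a one-point core. Conditions (H1) and (H2) say that $M$ is minimal among the cores with at least two points.

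Let $C(x)$ be the path from $x$ to $\operatorname{Proj}(x,M)$. The **rule of the frame** selects the first vertex of $C(x)$ that belongs to $M\cup C(y)$. Equivalently,

$$h(x,y)=\operatorname{Proj}\big(x,\,M\cup C(y)\big)=\operatorname{Proj}\big(y,\,C(x)\big).\tag{2}$$

Indeed, both projections equal the first common vertex of $C(x)$ and $C(y)$ if there is one, and the last vertex of $C(x)$ otherwise.

In any tree, $\operatorname{Proj}(y,\langle x,a\rangle)=\operatorname{Proj}(a,\langle x,y\rangle)$, both being the median of $x,y,a$. Hence $h$ is a projection rule when $|M|=1$, and a hybrid rule when $|M|\ge3$.

## 4 Results

### 4.1 Non-dictatorial unidimensional domains

The theorem contains the following implication, which is the necessity half of the Auxiliary Proposition of CZ. We prove it in Appendix A.

**Auxiliary Proposition.** *A non-dictatorial domain that satisfies path-connectedness and leaf symmetry has the unique seconds property.*

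### 4.2 The classification

**Theorem 1** (Chatterji and Zeng, 2023). *Let $\mathbb D$ be a non-dictatorial, unidimensional domain.*

*(i) The following are equivalent:*

- *$\mathbb D$ admits an invariant, tops-only and strategy-proof rule;*
- *$\mathbb D$ is a semi-single-peaked domain;*
- *$\mathbb D$ admits a two-voter, strategy-proof projection rule.*

*Moreover, every invariant, tops-only and strategy-proof rule is a projection rule.*

*(ii) $\mathbb D$ admits no invariant, tops-only and strategy-proof rule if and only if it is a semi-hybrid domain with the unique seconds property. In that case, every two-voter, tops-only and strategy-proof rule is a hybrid rule, and behaves like a dictatorship on a weak superset of the free zone.*

The proof is in Appendix B.

**Remark 1.** Leaf symmetry and the hypothesis that $\mathbb D$ is non-dictatorial are used only to obtain the unique seconds property. The rest of the theorem holds on every path-connected domain satisfying diversity. The proof also shows that the free zone of a semi-hybrid domain satisfying diversity is contained in every core. It is therefore unique, and it is an interval of the order $<$.

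## 5 Literature Review and Final Remarks

### 5.1 A review of the literature

The theorem belongs to CZ, and we know of no proof of it other than theirs. It builds on Chatterji, Sanver and Sen (2013), who derive semi-single-peakedness on path-connected domains from an anonymous, tops-only and strategy-proof rule with an even number of voters. The unique seconds property comes from Aswal, Chatterji and Sen (2003). Roy and Storcken (2019) prove its necessity under other richness conditions.

Several of our ingredients are known, and we reprove them for completeness.

- Option sets are the method of Barberà and Peleg (1990).
- Lemma 1(a) is Claims A and B of Sen (2001). For adjacent alternatives, parts (b) and (c) are in substance the two steps in the proof of the first lemma of CZ.
- The reduction to two voters is the standard cloning argument (Sen, 2001; Aswal, Chatterji and Sen, 2003).
- The content of Lemma 3 appears in Chatterji, Sanver and Sen (2013) for one-point zones, and in CZ for larger ones.
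- Choosing a minimal zone in the proof of Theorem 1(ii), and building a new tree from pieces of two given ones, are devices that CZ also use.

The picture of a dictatorial center with trees attached is familiar from single-peaked preferences on networks (Schummer and Vohra, 2002; Peters, Roy and Sadhukhan, 2021). Chatterji and Massó (2018) extract an order on the alternatives from an anonymous rule. Panda, Pramanik and Saxena (2026) study decisiveness along the edges of an adjacency graph to prove dictatorship under a different richness condition.

Our contribution is the route. Lemma 2 produces the forest before the tops-only property or diversity is assumed. Lemma 4 identifies its roots with an interval of $<$, which reduces the comparison of representations to Lemma 5.

### 5.2 Final remarks

The classification of rules in Theorem 1 concerns two voters. CZ extend the classification of domains to anonymous rules with any number of voters through a separate ramification theorem, and refine it for tops-only domains. We do not reprove those corollaries.

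## Appendix A. Proof of the Auxiliary Proposition

In Lemmas 1 and 2, $\mathbb D$ is path-connected and $f$ is a two-voter strategy-proof rule, not necessarily tops-only.

The *option sets* are $O_1(Q)=\{f(P,Q):P\in\mathbb D\}$ and $O_2(P)=\{f(P,Q):Q\in\mathbb D\}$. By strategy-proofness, each voter receives her favorite element of her option set. By unanimity, that set contains the other voter's peak. Twins have the same favorite in any set that omits one of their two peaks. Hence:

> **(T)** If a voter reports one of two twins and does not receive her peak, then switching to the other twin leaves the outcome unchanged.

Write $x\rhd_i y$ if the outcome is $x$ at every profile where voter $i$ has peak $x$ and the other voter has peak $y$. Thus $x\rhd_1y$ if and only if $x\in O_1(Q)$ for all $Q\in\mathbb D^y$. Call $x$ **decisive** for voter $i$ if $x\rhd_i z$ for every $z$.

**Lemma 1.** *Let $x\approx y$ and $\{i,j\}=\{1,2\}$.*

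*(a) Exactly one of $x\rhd_i y$ and $y\rhd_j x$ holds.*

*(b) If $x\rhd_i y$ and $y\rhd_i z$, then $x\rhd_i z$.*

*(c) Suppose $y\approx z$, $z\ne x$, and at least one of $x\sim y$ and $y\sim z$ holds. If $x\rhd_i y$, then $y\rhd_i z$.*

*Proof.* Take $i=1$ and $P=(x\,y\cdots)\in\mathbb D$. We first note that

$$y\notin O_2(P)\ \text{ and }\ y\rhd_1z\quad\Longrightarrow\quad x\rhd_1z.\tag{3}$$

Indeed, for $Q\in\mathbb D^z$ we have $y\in O_1(Q)$, so $f(P,Q)\in\{x,y\}$. The value $y$ is excluded, so $x\in O_1(Q)$.

(a) Take $Q=(y\,x\cdots)\in\mathbb D$. Since $y\in O_1(Q)$, we have $f(P,Q)\in\{x,y\}$. If the outcome is $x$, then $y\notin O_2(P)$, and (3) with $z=y$ gives $x\rhd_1y$. If it is $y$, the symmetric argument gives $y\rhd_2x$. The two statements concern the same profiles, so they exclude each other.

(b) The relation $x\rhd_1y$ implies $y\notin O_2(P)$, so (3) applies.

(c) Otherwise, (a) gives $z\rhd_2y$. The pair of statements $x\rhd_1y$ and $z\rhd_2y$ is symmetric under interchanging both the voters and $x,z$. We may therefore assume $y\sim z$, with twins $Q=(y\,z\cdots)$ and $Q'=(z\,y\cdots)$. Since $f(P,Q)=x$, (T) gives $f(P,Q')=x$. So voter 1, with a preference $(y\,x\cdots)$, receives $y$ or $x$ against $Q'$. This contradicts $z\rhd_2y$. ∎

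Two distinct alternatives cannot be decisive for different voters. So we may, and always do, **name the voters so that voter 2 has at most one decisive alternative**. No renaming is needed if voter 1 has a decisive alternative. Let $K$ be the set of alternatives decisive for voter 1.

**Lemma 2.** *There is a map $p:A\setminus K\to A$ with the following properties.*

*(a) For every $x$, the chain $C(x)=(x,p(x),p(p(x)),\dots)$ ends in $K$.*

*(b) The edges of $G$ with an endpoint outside $K$ are exactly the pairs $\{x,p(x)\}$.*

*(c) For every $x\notin K$, both $p(x)\rhd_1x$ and $p(x)\rhd_2x$.*

*Proof.* First, if $x\rhd_i y$ for all neighbors $y$ of $x$, then $x$ is decisive for $i$. To see this, take a path $x=x_0,\dots,x_k=z$ in $G$. Lemma 1(c) gives $x_t\rhd_i x_{t+1}$ for all $t$. Lemma 1(b), applied from the far end, then gives $x\rhd_i z$.

Call $y$ a *parent* of $x$ if $y\sim x$ and $y\rhd_2x$. This relation has no cycle, not even one of length two. For suppose $x_0\rhd_2x_1\rhd_2\cdots\rhd_2x_k\rhd_2x_0$ along edges of $G$, with $k\ge1$ and the $x_t$ distinct. Then $x_0\rhd_2x_k$ by Lemma 1(b), and $x_0\rhd_2y$ for every other neighbor $y$ of $x_0$ by Lemma 1(c). So $x_0$ is decisive for voter 2. Likewise so is $x_1$, contrary to our naming of the voters.

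By Lemma 1(a), $x$ has no parent if and only if $x\rhd_1y$ for all its neighbors $y$, that is, if and only if $x\in K$. If $x$ has a parent $y$, Lemma 1(c) makes $x$ a parent of each of its other neighbors. As there are no cycles, $y$ is the only parent of $x$. Put $p(x)=y$.

This proves (b), and the absence of cycles gives (a). Finally, $p(x)\rhd_2x$ by definition. Since $x$ is not a parent of $p(x)$, Lemma 1(a) gives $p(x)\rhd_1x$. ∎

**Proof of the Auxiliary Proposition.**

*Step 1: some two-voter strategy-proof rule is not a dictatorship.* Let $f$ be a non-dictatorial strategy-proof rule with the least number $n$ of voters, and suppose $n\ge3$. Put

$$g(P,P_3,\dots,P_n)=f(P,P,P_3,\dots,P_n).$$

Changing the two copies of $P$ one at a time shows that $g$ is a strategy-proof rule, so it has a dictator. Note also that an outcome of $f$ is unchanged when a voter switches to a preference that has that outcome as its peak.

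Suppose voter $j\ge3$ dictates $g$. At any profile of $f$, switch voters 1 and 2 to one common preference whose peak is the outcome. The outcome is unchanged, so it is the peak of $j$. Thus $j$ dictates $f$, a contradiction.

So the first voter dictates $g$. For fixed $P_3,\dots,P_n$, the map $f(\cdot,\cdot,P_3,\dots,P_n)$ is then unanimous and strategy-proof, and is dictated by voter 1 or voter 2. Since $f$ is not a dictatorship, this dictator changes, say from 1 to 2, when some voter $j\ge3$ changes her report from some $P_j$ to some $P_j'$. Let voter 1's peak be the worst alternative of $P_j$, and let voter 2's peak be the best. Then $j$ gains by reporting $P_j'$, a contradiction.

*Step 2: a deepest vertex has a unique second.* Apply Lemma 2 to a non-dictatorial two-voter strategy-proof rule. Then $K\ne A$. Choose $x\notin K$ with $C(x)$ as long as possible. By Lemma 2(b), its only neighbor is $p(x)$, and $p(x)\in S(x)$.

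Suppose $|S(x)|>1$. Leaf symmetry gives $z\approx x$ with $z\not\sim x$. From $p(x)\rhd_2x$ and Lemma 1(c) we get $x\rhd_2z$, so $z\notin K$. Since $p(z)\ne x$, Lemma 1(c) applies again and gives $z\rhd_2p(z)$. This contradicts $p(z)\rhd_1z$. Hence $|S(x)|=1$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $\mathbb D$ satisfies path-connectedness and diversity.

**Lemma 3.** *The rule $h$ of a frame $(T,a,b)$ is strategy-proof on $\mathbb D$ if and only if the frame fits $\mathbb D$.*

*Proof.* The frame fits if and only if every $P\in\mathbb D$, with peak $x$, satisfies

$$v\mathrel Pz\quad\text{whenever }v\in\big(C(x)\cup\{a,b\}\big)\cap\langle x,z\rangle\text{ and }v\ne z.\tag{4}$$

Indeed, by (1), the instances with $v\in C(x)$ say that $P$ is semi-single-peaked w.r.t. the last vertex of $C(x)$. This is automatic when $x$ lies in the zone $M$. The instances with $v=a\notin C(x)$ say that $a$ is best in $A^{a\rightharpoonup b}$, and similarly for $b$.

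Suppose (4) holds. By (2), a voter with peak $x$ who faces the peak $y$ receives $v=\operatorname{Proj}(x,W)$. Here her option set $W$ is $M\cup C(y)$ if she is voter 1, and $C(y)$ if she is voter 2. In the first case, $v\in C(x)$. In the second, $v\in C(y)\cap(M\cup C(x))$, so either $W=\{y\}$ or $v\in C(x)\cup\{a,b\}$. Since $v\in\langle x,z\rangle$ for all $z\in W$, (4) makes $v$ her favorite in $W$. So $h$ is strategy-proof.

Conversely, let $h$ be strategy-proof, and take $P,x,v,z$ as in (4).

- Suppose $v\in C(x)$. Put $w=h(x,z)=\operatorname{Proj}(z,C(x))$, so that $w\in C(v)$. Since $h(x,v)=v$ and $h(w,v)=w$, strategy-proofness for voter 1 shows that $P$ ranks $v$ weakly above $w$. Since $h(x,z)=w$ and $h(z,z)=z$, it ranks $w$ weakly above $z$. As $v\ne z$, we get $v\mathrel Pz$.
- Suppose $v\notin C(x)$. Then $v$ is the last vertex of $C(z)$, and $h(z,x)=v$. Since $h(z,z)=z$, strategy-proofness for voter 2 gives $v\mathrel Pz$. ∎

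Call a frame $(T,a,b)$ **normal** if $a\le b$, its zone is $[a,b]$, and:

- (N1) $T$ and $G$ have the same edges, apart from edges with both ends in $[a,b]$;
- (N2) at most one edge leaves $\{x:x<a\}$, and it ends at $a$; at most one edge leaves $\{x:x>b\}$, and it ends at $b$.

The rule of a normal frame satisfies $h(a_1,a_m)=a$ and $h(a_m,a_1)=b$. It is therefore invariant exactly when $a=b$.

**Lemma 4.** *With the voters named as in Appendix A, every two-voter, tops-only and strategy-proof rule $f$ is the rule of a normal frame with zone $K$.*

*Proof.* Take $p$ and the chains $C(x)$ from Lemma 2. For $x\notin K$, let $B(x)=\{z:x\in C(z)\}$. By Lemma 2(b), the only edge of $G$ leaving $B(x)$ is $\{x,p(x)\}$.

*Step 1: $f(x,y)$ is the first vertex of $C(x)$ in $K\cup C(y)$.* If $x\in K$, then $f(x,y)=x$ by the definition of $K$. If $x\in C(y)$, the same holds by Lemmas 2(c) and 1(b).

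In the remaining case $y\notin B(x)$, so a path in $G$ from $y$ to $x$ reaches $p(x)$ just before $x$. Suppose $f(x,y)=x$. By (T), the outcome stays $x$ as voter 2's peak moves along this path up to $p(x)$. This contradicts $p(x)\rhd_2x$. So $f(x,y)\ne x$, and (T), now for voter 1, gives $f(x,y)=f(p(x),y)$. Induction on the length of $C(x)$ completes the step.

*Step 2: $K$ is an interval.* The sets $B(x)$ with $p(x)\in K$ partition $A\setminus K$. Fix one of them, $B=B(x)$, and let $k=p(x)$. By Step 1, $f(x,y)$ equals $x$ for $y\in B$ and equals $k$ otherwise. The preferences $\underline P$ and $\overline P$ choose differently from the option set $\{x,k\}$. Hence $B$ contains exactly one of $a_1$ and $a_m$.

Suppose it contains $a_1$. We use Step 1 and $f(z,z)=z$.

- If $z\in B$, then $f(z,a_m)=k$. Strategy-proofness for voter 2 gives $k\mathrel{\overline P}z$, that is, $z<k$.
- If $z\notin B\cup\{k\}$, then $f(a_1,z)=k$. Strategy-proofness for voter 1 gives $k\mathrel{\underline P}z$, that is, $k<z$.

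Thus $B=\{z:z<k\}$. Symmetrically, if $B$ contains $a_m$, then $B=\{z:z>k\}$.

It follows that $K$ is an interval $[a,b]$. The parts of the partition are those of $\{z:z<a\}$ and $\{z:z>b\}$ that are nonempty, and they are attached at $a$ and $b$ respectively. Let $T$ consist of the edges $\{x,p(x)\}$ and the increasing path through $[a,b]$. Then $(T,a,b)$ is a normal frame whose paths $C(x)$ are the chains of Lemma 2. By Step 1, $f$ is its rule. ∎

Lemmas 3 and 4 have the following consequence.

> **(C)** Every core is the zone of a normal fitting frame.

To see this, take a fitting frame with zone $M$. Its rule is strategy-proof by Lemma 3. By (2), the alternatives decisive for voter 1 are exactly those of $M$, so no renaming is needed. Lemma 4 represents the same rule by a normal frame with zone $M$, and that frame fits by Lemma 3.

**Lemma 5.** *Let $[a,b]$ and $[a',b']$ be cores with $a<b$ and $a<a'$.*

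*(a) If $a'<b$, then $[a',b]$ is a core.*

*(b) If $a'\ge b$, then $G$ is a tree, all preferences in $\mathbb D$ are semi-single-peaked on $G$ w.r.t. $b$, and $b$ is a leaf of the subgraph of $G$ induced on $[a,b]$.*

*Proof.* Write $G_{\le s}$ and $G_{\ge t}$ for the subgraphs of $G$ induced on $\{x:x\le s\}$ and $\{x:x\ge t\}$. A normal frame $(T,s,t)$ fits $\mathbb D$ if and only if the following two conditions hold.

- $L(s)$: preferences with peak less than $s$ are semi-single-peaked w.r.t. $s$, and all others rank $s$ above every $z<s$.
- $R(t)$: preferences with peak greater than $t$ are semi-single-peaked w.r.t. $t$, and all others rank $t$ above every $z>t$.

For $s<t$ this is Definition 2. For $s=t$ it follows from (1), because $s$ separates the smaller alternatives from the larger ones.

Condition $L(s)$ involves $T$ only through the subtree $G_{\le s}$, since every other vertex projects onto that subtree at $s$. So it has the same meaning in every tree that contains $G_{\le s}$ and attaches the other vertices to it through $s$ alone. The same applies to $R(t)$ and $G_{\ge t}$. By (C), both given cores come from normal fitting frames, so $L(a')$ and $R(b)$ hold.

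(a) Join the trees $G_{\le a'}$ and $G_{\ge b}$ by the increasing path through $[a',b]$. The result is a normal frame satisfying $L(a')$ and $R(b)$, so it fits.

(b) The trees $G_{\le a'}$ and $G_{\ge b}$ are attached to the rest of $G$ only through $a'$ and $b$, respectively. So a cycle of $G$ contains no vertex less than $a'$ and none greater than $b$. This leaves at most one vertex. Hence $G$ is a tree, and $L(a')$ and $R(b)$ may be read in $G$.

A preference with peak $x>b$ is semi-single-peaked on $G$ w.r.t. $b$ by $R(b)$, and one with peak $b$ is so trivially. A preference with peak $x<b$ is semi-single-peaked on $G$ w.r.t. $a'$ by $L(a')$. By (N2), the path in $G$ from $x$ to $a'$ passes through $b$. So (1) for $a'$ implies (1) for $b$.

Thus $\{b\}$ is a core. By (C) and (N2), $b$ has at most one neighbor less than $b$. It has a neighbor in $[a,b]$, because (N2) keeps the path in $G$ from $a$ to $b$ inside $[a,b]$. So $b$ is a leaf of the induced subgraph. ∎

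**Proof of Theorem 1(i).** Let $f$ be invariant, tops-only and strategy-proof. By Lemma 4 it is the rule of a normal frame, and invariance forces $a=b$. So $f$ is a projection rule. By Lemma 3 the frame fits, so $\mathbb D$ is semi-single-peaked.

If $\mathbb D$ is semi-single-peaked, Lemma 3 provides a strategy-proof projection rule. Every two-voter projection rule is tops-only and invariant, which closes the cycle of implications. ∎

**Proof of Theorem 1(ii).** Suppose there is no invariant, tops-only and strategy-proof rule. The set $A$ is a core, since a line with its two ends as dual-thresholds imposes no restriction. Choose $M$ minimal among the cores with at least two points. Then (H1) and (H2) hold. By part (i), $\mathbb D$ is not semi-single-peaked, so (H3) holds. The Auxiliary Proposition gives the unique seconds property.

Conversely, let $\mathbb D$ be semi-hybrid with free zone $M$. By (C), $M=[a,b]$ with $a<b$, and any other core is an interval $[a',b']$. If $a<a'<b$, Lemma 5(a) contradicts (H2). If $a'\ge b$, Lemma 5(b) contradicts (H3). Hence $a'\le a$. Interchanging $\underline P$ and $\overline P$ gives $b'\ge b$. So **every core contains $M$**. In particular, there is no one-point core, and by part (i) there is no invariant, tops-only and strategy-proof rule.

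Finally, let $f$ be any two-voter, tops-only and strategy-proof rule on this domain. By Lemmas 4 and 3, after naming the voters, $f$ is the rule of a fitting frame $(T,a',b')$ with zone $K$. Voter 1 dictates on $K$, and $K\supseteq M$ because $K$ is a core.

It remains to exclude $|K|=2$. In that case $\langle x,a'\rangle\subseteq C(x)\cup\{a',b'\}$ for every $x$, so (4) implies (1) with $c=a'$. This would make $\{a'\}$ a core. Therefore $|K|\ge3$, and $f$ is a hybrid rule. ∎

## References

Aswal, N., S. Chatterji, and A. Sen (2003): "Dictatorial domains," *Economic Theory*, 22, 45–62.

Barberà, S. and B. Peleg (1990): "Strategy-proof voting schemes with continuous preferences," *Social Choice and Welfare*, 7, 31–38.

Chatterji, S. and J. Massó (2018): "On strategy-proofness and the salience of single-peakedness," *International Economic Review*, 59, 163–189.

Chatterji, S., R. Sanver, and A. Sen (2013): "On domains that admit well-behaved strategy-proof social choice functions," *Journal of Economic Theory*, 148, 1050–1073.

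Chatterji, S. and H. Zeng (2023): "A taxonomy of non-dictatorial unidimensional domains," *Games and Economic Behavior*, 137, 228–269. Our references to its contents follow arXiv:2201.00496.

Gibbard, A. (1973): "Manipulation of voting schemes: A general result," *Econometrica*, 41, 587–601.

Moulin, H. (1980): "On strategy-proofness and single peakedness," *Public Choice*, 35, 437–455.

Panda, A., A. Pramanik, and R. Saxena (2026): "Local strategy-proofness and dictatorship," arXiv:2507.00913.

Peters, H., S. Roy, and S. Sadhukhan (2021): "Unanimous and strategy-proof probabilistic rules for single-peaked preference profiles on graphs," *Mathematics of Operations Research*, 46, 811–833.

Roy, S. and T. Storcken (2019): "A characterization of possibility domains in strategic voting," *Journal of Mathematical Economics*, 84, 46–55.

Satterthwaite, M. A. (1975): "Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions," *Journal of Economic Theory*, 10, 187–217.

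Schummer, J. and R. V. Vohra (2002): "Strategy-proof location on a network," *Journal of Economic Theory*, 104, 405–428.

Sen, A. (2001): "Another direct proof of the Gibbard-Satterthwaite Theorem," *Economics Letters*, 70, 381–385.
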